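# The Price of Exact Invariance in Smooth Permutation-Sensitive Aggregators

Claude

*Autonomous unpublished manuscript*

## Abstract

A neighborhood has no preferred order, so the aggregator of a Graph Neural Network (GNN) should not depend on one. Permutation-sensitive GNNs run a recurrent network along several orderings, aiming to restore invariance while exceeding sum aggregation. However, the known bound on the number of orderings counts only adjacent pairs and ignores the memory of the network. In this work, we bound what $p$ arbitrary fixed orderings and an $s$-dimensional state can compute from continuous features with twice continuously differentiable cells.

We prove that if the output is exactly invariant and real-analytic, then near almost every input it is computed by an iterated sum aggregator of width $m=O((ps)^2\log^2(2ps))$, provided the neighborhood has $n\ge5m$ nodes. The proof bounds the rank of the interactions between neighbors. Up to a factor depending on the feature dimension, this rank bound holds without analyticity, and a smooth two-stage network shows that its exponent 2 in $p$ is optimal. Moreover, for scalar features, fixed $k\ge2$ and $k<s\le n$, we prove that summed $C^k$ recurrent networks need $\Theta((n/s)^{k-1})$ orderings to compute general $k$-ary dependencies exactly.

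## 1 Introduction

The neighbors of a node can be listed in any order, and a GNN should return the same answer for every list. The usual way to ensure this is to embed each neighbor separately and add the embeddings [2, 3]. All interaction between neighbors must then pass through the pooled vector, whose width has to grow with the neighborhood if the model is to be universal [6, 7].

A *permutation-sensitive* aggregator instead reads the neighbors with a Recurrent Neural Network (RNN) and repairs the dependence on order by using several orderings. GraphSAGE [4] uses one ordering, and Janossy pooling [5] uses all $n!$ or a random sample. PG-GNN, due to Huang, Wang, Li and He [1], uses at most $n$ orderings in which every pair of neighbors is adjacent at least once. Its authors show that linearly many orderings are necessary for this covering property, and they leave higher-order dependencies open.

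Covering, however, is a property of the orderings alone. An RNN can carry information between distant positions, and the contributions of different orderings can cancel. Two questions therefore remain:

- If a permutation-sensitive aggregator succeeds in being invariant, how much more can it compute than a sum?
- How many orderings does an actual RNN need for pairwise and higher-order dependencies?

For a single ordering, one can cut the sequence in the middle and count what crosses the cut. With many orderings there need not be a useful cut, because two sets of neighbors that are separated in one ordering are interleaved in the others.

We answer both questions for exact computation by smooth networks. We show that the Hessian of every $C^2$ network with $p$ orderings and state size $s$ obeys a polynomial identity of degree $m=O((ps)^2\log^2(2ps))$, once $n\ge2m$. Invariance spreads this identity to all choices of neighbors, which forces their interactions to have low rank. If the output is also analytic and $n\ge5m$, then near almost every input it is computed by an iterated sum aggregator of width $m$ (Theorem 1). This holds for every such output, and $m$ does not depend on $n$.

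The square in the rank bound is necessary. With one preliminary pass, $p$ orderings and a two-dimensional smooth state can replace $\Omega(p^2/\log^2p)$ channels of sum aggregation (Theorem 5). Finally, for $C^k$ networks that sum over orderings as PG-GNN does, we determine the number of orderings needed for $k$-ary dependencies of scalar features, up to a factor depending only on $k$ (Theorem 6).

Our results concern features that vary in an open set. They make no claim about finitely many discrete labels, or about uniform approximation by networks whose derivatives may grow without bound.

## 2 Related Work

**Permutation-Sensitive Aggregators.** The sampling bound of [1] comes from covering a complete graph by Hamiltonian cycles. The corresponding decomposition problem for hypergraphs is treated in [19]. Both concern which tuples occur consecutively. For a single ordering, Cohen-Karlik et al. [10] show that an invariant RNN can use far fewer parameters than Deep Sets. Feldman et al. [11] show that a deterministic one-pass streaming algorithm for a symmetric function can be converted into one that merges summaries in any order.

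**Expressive Power of Sum Aggregation.** Wagstaff et al. [6] and Syed et al. [7] give lower bounds on the pooled width of universal invariant architectures, the latter including Janossy pooling of fixed arity. These bounds concern worst-case targets. Iterating a sum aggregator to a fixed point goes back to Scarselli et al. [8], and Bartunov et al. [9] study a variational form. Di Giovanni et al. [20] use mixed second derivatives to measure the interaction between nodes, as we do.

**Lower Bounds for Repeated Scans.** Abelson [12] bounds smooth two-party communication by the rank of a mixed Hessian. For Boolean programs that read their input several times, the arguments of Alon and Maass [13] and Babai et al. [14] apply up to polylogarithmically many passes. Counting the dimension spanned by products of matrix entries is due to Shoup and Smolensky [15], and was developed by Lokam [17] and Raz [16]. Counting Taylor coefficients is classical in work on Hilbert's thirteenth problem [21].

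***Relations to Our Work.*** (*i*) Our bounds allow polynomially many orderings, arbitrary smooth cells and cancellation between orderings. (*ii*) Our rank bound applies to every invariant target. We know of no earlier bound of this kind that is polynomial in the number of orderings. (*iii*) Lemma 2 applies the dimension count of [15] to the Hessian of a recurrent network, and Lemma 3 extends the bordering argument for the permanent rank of a matrix [18] to arbitrary multilinear identities.

## 3 Bounding the Power of Orderings via Polynomial Identities

We first fix the model and prove the collapse to sum aggregation. We then give a sampling strategy that nearly attains the rank bound, determine the cost of $k$-ary dependencies, and draw consequences for pairwise correlations.

### 3.1 Preliminaries

Consider a node with $n\ge2$ neighbors, whose features are $x=(x_1,\dots,x_n)\in\Omega^n$. Here $\Omega\subseteq\mathbb R^d$ is open and connected. We hold the feature of the central node fixed and study one output coordinate $f:\Omega^n\to\mathbb R$. We call $f$ *invariant* if rearranging $x_1,\dots,x_n$ never changes its value.

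A *scan network* with fixed orderings $\pi_1,\dots,\pi_p\in\mathcal S_n$ and state size $s$ computes

$$
h_{j,0}=0,\qquad h_{j,t}=\psi_{j,t}\big(h_{j,t-1},\,x_{\pi_j(t)},\,c_1,\dots,c_{j-1}\big)\in\mathbb R^s,\qquad c_j=h_{j,n},
\tag{1}
$$

and outputs $f(x)=\rho(c_1,\dots,c_p)$. The network is $C^k$ if all cells $\psi_{j,t}$ and the readout $\rho$ are $C^k$. There is no restriction on their size, and no weight sharing is required.

The network is *pooled* if its cells ignore $c_1,\dots,c_{j-1}$ and its output has the form $\rho(c_1+\dots+c_p)$. A PG-GNN aggregator is pooled, with $p\le n$. Closing its ring by rereading the first neighbor costs $d$ extra state coordinates. Standard GRU, LSTM and tanh cells are real-analytic.

Let $H(x)$ be the Hessian of $f$. Its rows and columns are indexed by $[n]\times[d]$, and the index $(i,e)$ *belongs to* neighbor $i$. For $A,B\subseteq[n]$, let $H_{A,B}$ be the submatrix whose rows belong to $A$ and whose columns belong to $B$. The *interaction rank* of $f$ is

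$$
r(f)=\max\{\operatorname{rank}H_{A,B}(x):\ x\in\Omega^n,\ A\cap B=\varnothing\}.
$$

We say that $f$ is a *sum aggregator of width $\omega$ near $x^0$* if there are a smooth map $\phi$ and a closed ball $Z\subset\mathbb R^\omega$ with the following property. For all $x$ near $x^0$, the update

$$
z\ \longleftarrow\ \sum_{i=1}^n\phi(x_i,z)
\tag{2}
$$

is a contraction of $Z$ into its interior, and $f(x)$ is the first coordinate of its fixed point. This update uses no ordering, and it converges geometrically.

Throughout, we put

$$
m=\big\lceil 600\,(ps)^2\log_2^2(2ps)\big\rceil .
\tag{3}
$$

### 3.2 Collapse to Sum Aggregation

**Theorem 1.** *Let $f$ be invariant and computed by a $C^2$ scan network with $p$ orderings and state size $s$.*

*(a) We have $r(f)<(2d+1)m$.*

*(b) If $f$ is also real-analytic and $n\ge5m$, then $r(f)<m$, and $f$ is a sum aggregator of width at most $m$ near every input outside a closed set of measure zero.*

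The proof has three steps. For a function $w:\mathcal S_\mu\to\mathbb R$ and Hessian indices $\alpha_1,\dots,\alpha_\mu,\beta_1,\dots,\beta_\mu$, write

$$
I_w(\alpha;\beta)=\sum_{\sigma\in\mathcal S_\mu}w(\sigma)\prod_{i=1}^{\mu}H_{\alpha_i\beta_{\sigma(i)}} .
$$

The determinant and the permanent are special cases. The first step does not use invariance.

**Lemma 2.** *Let $n\ge2m$. For any $p$ orderings there is a nonzero $w:\mathcal S_m\to\mathbb R$ such that every $C^2$ scan network with these orderings and state size $s$ satisfies $I_w(\alpha;\beta)=0$ at every input, whenever $\alpha_i$ belongs to neighbor $i$ and $\beta_i$ to neighbor $m+i$ for all $i\in[m]$.*

The reason is that each of these $2m$ neighbors can be given a vector of dimension $R=O(ps\log m)$, so that every entry $H_{\alpha_i\beta_j}$ is a fixed bilinear form in two of the vectors. The $m!$ products in $I_w$ then lie in a space of dimension $R^{2m}<m!$.

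The second step shows that any such identity acts like a vanishing determinant, once it holds for all choices of neighbors. Call a list of indices *separated* if they belong to pairwise different neighbors.

**Lemma 3.** *Let $n\ge2m$ and fix an input. Suppose that some nonzero $w:\mathcal S_m\to\mathbb R$ gives $I_w(\alpha;\beta)=0$ for all separated lists $(\alpha;\beta)$. Then there is a set $E$ of fewer than $2m$ neighbors such that $\operatorname{rank}H_{A,B}<m$ for all disjoint $A,B\subseteq[n]\setminus E$.*

The third step integrates the rank condition.

**Proposition 4.** *If $f$ is invariant and real-analytic and $n\ge5r(f)$, then $f$ is a sum aggregator of width $r(f)+1$ near every input outside a closed set of measure zero. Conversely, if any $f$ is a sum aggregator of width $\omega$ near $x^0$, then $\operatorname{rank}H_{A,B}(x^0)\le2\omega$ for all disjoint $A,B$.*

The proofs are in Appendices A and B. Thus, in the setting of Proposition 4, the interaction rank equals the width needed for sum aggregation at a typical input, up to a constant factor.

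### 3.3 A Sampling Strategy with Quadratic Gain

If all $p$ scans use the same ordering, an invariant output has $r(f)\le3ps$ (see the remark in Appendix A). One might expect a linear bound in general. Different orderings can in fact do quadratically better.

**Theorem 5.** *For every even $n\ge4$ there is an invariant $f:\mathbb R^n\to\mathbb R$ with $r(f)=n/2$ that is computed by a $C^\infty$ scan network with $s=2$ and $p=O(\sqrt n\log n)$. Near $(1,2,\dots,n)$, every sum aggregator for $f$ has width at least $n/4$.*

The features determine a perfect matching of the neighbors, and $f$ adds the products of matched features. A first scan records the matching. Each later scan handles pairs that occupy disjoint intervals in its ordering, so it stores only one feature at a time. A random ordering offers about $\sqrt n$ such pairs, and we show that one family of $O(\sqrt n\log n)$ orderings serves all matchings. The details are in Appendix C.

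Consequently, for $d=1$ and any fixed $s\ge2$, Theorem 1(a) is optimal up to a factor $O(\log^4p)$. The example is not analytic, and it is not pooled, since the later scans use the result of the first.

### 3.4 Sampling Complexity of $k$-ary Dependencies

Let $d=1$ and $\Omega=(0,1)$. For a symmetric kernel $K:\Omega^k\to\mathbb R$, the aggregate of all $k$-ary dependencies is

$$
f_K(x)=\sum_{i_1<\dots<i_k}K(x_{i_1},\dots,x_{i_k}).
$$

**Theorem 6.** *Let $k\ge2$ and $k+1\le s\le n$.*

*(a) For every symmetric $C^k$ kernel $K$, a pooled $C^k$ network with state size $s$ computes $f_K$ using at most $(2kn/s)^{k-1}$ orderings. All orderings share the same sequence of cells.*

*(b) For $K=\exp(x_1\cdots x_k)$, every pooled $C^k$ network with state size $s$ that agrees with $f_K$ on some nonempty open set has*

$$
p\ \ge\ \frac{1}{4(3k)^k}\Big(\frac ns\Big)^{k-1}.
$$

For (b), we show that the Taylor coefficients of order $k$ of the output are generated by $O_k(pns^{k-1})$ numbers. At a suitable input, $\binom nk$ coefficients of the target are algebraically independent. The proof is in Appendix D.

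For $k=2$ and bounded state, the linear number of orderings used by PG-GNN is therefore optimal among all pooled $C^2$ networks. For $k=3$, its $n$ orderings require $s=\Omega(\sqrt n)$. Since (b) is local, it also applies when the orderings depend on the input, provided they are constant on some open set.

### 3.5 Expressivity Analysis

Theorem 6(b) uses a particular transcendental kernel and a pooled network. Theorem 1 gives a weaker exponent, but it needs neither.

**Corollary 7.** *Let $\Omega$ be an open interval, and let $K(x,y)$ be a symmetric $C^2$ kernel that is not a finite sum of products $u(x)v(y)$. Every $C^2$ scan network computing $\sum_{i<j}K(x_i,x_j)$ has $ps=\Omega(\sqrt n/\log n)$. The same holds for the polynomial kernel $(1+xy)^n$.*

When $K$ is the probability that two neighbors are linked, this sum is the expected number of triangles through the central node.

Lemma 2 also constrains networks that are only approximately correct, and hence need not be invariant.

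**Corollary 8.** *Let $f(x)=\frac12\sum_{i<j}e^{-(x_i-x_j)^2}$ on $\mathbb R^n$. Let $F$ be computed by any $C^2$ scan network with $2m\le n$. Then*

$$
\sup_x\max_{i\ne j}\big|\partial_i\partial_j(F-f)(x)\big|\ \ge\ \frac1{4m}.
$$

*If moreover $F-f$ is $C^3$ with all third partial derivatives bounded by $M>0$, then $\sup|F-f|\ge1/(2048\,m^3M^2)$.*

Both corollaries are proved in Appendix E. Table 1 collects the bounds for exact computation.

**Table 1: Cost of exact computation. The last three rows assume scalar features.**

| Target | Networks | Bound |
|---|---|---|
| Any invariant $f$ | $C^2$ scan | $r(f)=O(d\,(ps)^2\log^2(2ps))$ |
| Pairwise sums of Corollary 7 | $C^2$ scan | $ps=\Omega(\sqrt n/\log n)$ |
| Function of Theorem 5, with $r(f)=n/2$ | $C^\infty$ scan | $s=2$, $p=O(\sqrt n\log n)$ |
| Worst-case $k$-ary sum, $k<s\le n$ | $C^k$ pooled | $p=\Theta_k((n/s)^{k-1})$ |

## 4 Conclusion and Future Work

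We have bounded what smooth recurrent aggregators gain from reading a neighborhood in several orders. Exact invariance limits the interaction rank to a nearly quadratic function of the total state $ps$, and the quadratic dependence on $p$ can occur. For analytic outputs on large neighborhoods, the result is locally an iterated sum aggregator. For pooled networks, each additional order of dependency costs a factor of about $n/s$ in the number of orderings.

Several gaps remain. We do not know whether the dependence on $s$ in Theorem 1 can be made linear. We also do not know whether the quadratic gain of Theorem 5 is possible for analytic or for pooled networks. Finally, our representation by a sum aggregator is local, and it controls the width but not the number of parameters.

## A Proof of Theorem 1

We first separate the effect of the readout, and of communication between scans, from the scans themselves.

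**Lemma A.1.** *Let $g$, $\rho$ and $c$ be $C^2$, with $c(x)=g(x,c(x))\in\mathbb R^\omega$ and $f(x)=\rho(c(x))$. At any input where $I-\partial_cg$ is invertible, there is $\lambda\in\mathbb R^\omega$ such that*

$$
H=\nabla_x^2(\lambda\cdot g)+L,\qquad \operatorname{rank}L\le2\omega .
$$

*Here $\nabla_x^2$ is taken with $c$ and $\lambda$ held fixed.*

**Proof.** At the given input, solve $(I-\partial_cg)^\top\lambda=\nabla\rho$. Put $\mathcal L(x,c)=\rho(c)+\lambda\cdot(g(x,c)-c)$. Then $f(x)=\mathcal L(x,c(x))$ identically, and $\partial_c\mathcal L=0$ at the given input. With $C=Dc$, the chain rule gives

$$
H=\mathcal L_{xx}+\mathcal L_{xc}C+C^\top(\mathcal L_{cx}+\mathcal L_{cc}C).
$$

The first term is $\nabla_x^2(\lambda\cdot g)$, and each of the other two has rank at most $\omega$. ∎

### A.1 Proof of Lemma 2

Write $c_j=g_j(x,c_1,\dots,c_{j-1})$ for the result of scan $j$. The matrix $\partial_cg$ is strictly block triangular, so Lemma A.1 applies at every input. Fix an input. Then

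$$
H=\sum_{j=1}^p\nabla^2G_j+L,\qquad\operatorname{rank}L\le2ps,
\tag{4}
$$

where $G_j$ is $\lambda_j\cdot g_j$ with $c_1,\dots,c_{j-1}$ frozen at their values at this input.

For each time $t$, we can write $G_j=\Psi(h_{j,t},x_{\mathrm{late}})$. Here $h_{j,t}$ depends only on the first $t$ neighbors in $\pi_j$, and $x_{\mathrm{late}}$ lists the other neighbors. If $\alpha$ belongs to an early neighbor and $\beta$ to a late one, then

$$
\partial_\alpha\partial_\beta G_j=\big\langle\partial_\alpha h_{j,t},\ \nabla_h\partial_\beta\Psi\big\rangle .
\tag{5}
$$

Thus a cut at time $t$ gives each index a vector in $\mathbb R^s$, and entries across the cut are inner products of these vectors.

List the neighbors $1,\dots,2m$ in the order in which scan $j$ reads them. Cut the list into two parts whose sizes differ by at most one, and repeat inside each part until only singletons remain. This takes $\ell=\lceil\log_2 2m\rceil$ levels. Each neighbor takes part in at most one cut per level. Each pair is separated at exactly one level, and that level depends only on $\pi_j$.

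Now fix indices $\alpha_i,\beta_i$ as in the lemma. For each index, concatenate its vectors from (5) over all scans and levels, using zero at levels where it takes part in no cut. Factor $L=UV^\top$, where $U$ and $V$ have $2ps$ columns. Append row $\alpha_i$ of $U$ to the vector of $\alpha_i$, and row $\beta_i$ of $V$ to the vector of $\beta_i$.

This gives vectors $u_i,v_i\in\mathbb R^R$ with $R=ps(\ell+2)$. By (4) and (5),

$$
H_{\alpha_i\beta_{i'}}=u_i^\top W_{ii'}v_{i'}\qquad(i,i'\in[m]).
$$

Here $W_{ii'}$ is the diagonal $0/1$ matrix that selects the separating level of each scan and the last $2ps$ coordinates. It depends only on $s$ and the orderings.

Regard $u_1,\dots,u_m,v_1,\dots,v_m$ as free vector variables. The $m!$ polynomials

$$
P_\sigma=\prod_{i=1}^m u_i^\top W_{i\sigma(i)}v_{\sigma(i)}\qquad(\sigma\in\mathcal S_m)
$$

are linear in each of the $2m$ vectors. They therefore lie in a space of dimension $R^{2m}$.

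To compare the two numbers, put $\Lambda=\log_2(2ps)\ge1$. By (3), $m\le2^{10}(ps)^2\Lambda^2$. Since $\log_2\Lambda\le\frac32(\Lambda-1)$, we get

$$
\ell+2\le\log_2m+4\le14+5(\Lambda-1)\le14\Lambda .
$$

Hence $eR^2\le196e\,(ps)^2\Lambda^2\le m$, and $m!>(m/e)^m\ge R^{2m}$.

So there is a nontrivial relation $\sum_\sigma w(\sigma)P_\sigma=0$, which depends only on the matrices $W_{ii'}$. Substituting the vectors constructed above gives $I_w(\alpha;\beta)=0$. ∎

### A.2 Proof of Lemma 3

Let $\mu\in[m]$ be least such that some nonzero $w:\mathcal S_\mu\to\mathbb R$ gives $I_w=0$ on all separated lists. After renumbering the $\beta_i$, we may assume $w(\mathrm{id})\ne0$. If $\mu=1$, all entries between different neighbors vanish, and we take $E=\varnothing$.

Otherwise, let $w'$ be the restriction of $w$ to the permutations that fix $\mu$. It is nonzero. By minimality, there is a separated list $\alpha_1,\dots,\alpha_{\mu-1},\beta_1,\dots,\beta_{\mu-1}$ on which $I_{w'}$ takes a value $\delta\ne0$. Let $E$ consist of the $2\mu-2$ neighbors to which these indices belong.

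Take indices $\alpha,\beta$ belonging to different neighbors outside $E$, and use them as $\alpha_\mu,\beta_\mu$. In $I_w$, the terms with $\sigma(\mu)=\mu$ add up to $\delta H_{\alpha\beta}$. Every other term contains exactly one factor $H_{\alpha\beta_j}$ and one factor $H_{\alpha_i\beta}$, with $i,j<\mu$. Therefore

$$
\delta H_{\alpha\beta}=-\sum_{i,j<\mu}C_{ij}\,H_{\alpha\beta_j}H_{\alpha_i\beta},
$$

where the $C_{ij}$ do not depend on $\alpha$ or $\beta$. For disjoint $A,B\subseteq[n]\setminus E$, this factors $H_{A,B}$ through $\mathbb R^{\mu-1}$. ∎

### A.3 Completion of the Proof

**(a)** If $n<2m$, then $r(f)\le dn/2<dm$. So assume $n\ge2m$, and take $w$ from Lemma 2.

Fix $x$ and a separated list $(\alpha;\beta)$. Rearrange $x$ so that the neighbors of this list occupy positions $1,\dots,2m$ in order. By invariance, the Hessian at the rearranged input is the correspondingly rearranged $H(x)$. Lemma 2 at that input therefore gives $I_w(\alpha;\beta)=0$ at $x$.

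Lemma 3 now supplies a set $E=E(x)$. Deleting the rows and columns that belong to $E$ lowers the rank of $H_{A,B}(x)$ by at most $d|E|$. Hence this rank is less than $m+2dm$.

**(b)** Suppose $r(f)\ge m$. A nonzero $m\times m$ minor involves at most $m$ neighbors on each side. So some pair of disjoint $m$-sets $A,B$ has $\operatorname{rank}H_{A,B}\ge m$ at some input. By invariance, every such pair has this property at some input.

A nonzero analytic function on the connected set $\Omega^n$ vanishes only on a null set. Hence there is one input $x$ at which all these pairs have rank at least $m$. Since $n\ge4m$, we can choose $A$ and $B$ outside $E(x)$, which contradicts Lemma 3.

Thus $r(f)<m$. Then $n\ge5r(f)$, and Proposition 4 gives width $r(f)+1\le m$. ∎

**Remark.** Suppose all scans use the same ordering and $f$ is invariant. We may then rearrange the input so that $A$ is read before $B$. Equations (4) and (5) give $r(f)\le3ps$.

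## B Proof of Proposition 4

We use the following consequence of the implicit function theorem. If $\theta$ is an analytic submersion near $x^0$, and the differential of an analytic map $F$ vanishes on $\ker d\theta$ near $x^0$, then $F$ is locally an analytic function of $\theta$. We shrink neighborhoods without further comment. We write $\nabla_if$ for the gradient in $x_i$, and $\partial_C$ for the derivative in $x_C=(x_i)_{i\in C}$.

Let $r=r(f)$. Call $x^0$ *regular* if its $n$ features are distinct and $\operatorname{rank}H_{A,B}(x^0)=r$ for all disjoint $r$-sets $A,B$. As in Appendix A.3, invariance and analyticity show that the non-regular inputs form a closed null set. Fix a regular $x^0$.

If $r=0$, then locally $f=\sum_i\phi_i(x_i)$, and Step 4 applies with no variable $z$. So assume $r\ge1$.

**Step 1: any $r$ neighbors determine the interaction.** Let $A$ be an $r$-set. The matrix $H_{A,[n]\setminus A}(x^0)$ has rank $r$. Choose $r$ rows that span its row space, and let $y_A(x)\in\mathbb R^r$ list the corresponding first partial derivatives of $f$. By regularity,

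$$
\operatorname{rank}\partial_Cy_A=r\quad\text{for every $r$-set $C$ disjoint from $A$.}
\tag{6}
$$

For $i\notin A$, the map $(x_i,x_A,y_A)$ is therefore a submersion. Put $T=[n]\setminus(A\cup\{i\})$. The matrix $H_{A\cup\{i\},T}$ has rank at most $r$, so its rows are spanned by the $r$ independent rows of $\partial_Ty_A$. Hence $d(\nabla_if)$ vanishes on the kernel of this submersion, and

$$
\nabla_if=G_i^A(x_i,x_A,y_A)\qquad(i\notin A).
\tag{7}
$$

**Step 2: a common summary.** Fix disjoint $r$-sets $A$ and $B$. By (7), $y_B=\Theta(x_B,x_A,y_A)$ for some analytic $\Theta$. Differentiating in a third disjoint $r$-set and using (6) shows that $\partial\Theta/\partial y_A$ is invertible. Define

$$
z(x)=\Theta\big(x_B^0,\,x_A,\,y_A(x)\big)\in\mathbb R^r .
$$

By (6),

$$
\operatorname{rank}\partial_Cz=r\quad\text{for every $r$-set $C$ disjoint from $A$.}
\tag{8}
$$

We claim that there are analytic maps $g_i$ with

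$$
\nabla_if(x)=g_i(x_i,z(x))\qquad\text{for every }i\in[n].
\tag{9}
$$

First let $i\notin A\cup B$. Applying (7) to both $A$ and $B$ gives

$$
G_i^A(x_i,x_A,y_A)=G_i^B\big(x_i,x_B,\Theta(x_B,x_A,y_A)\big).
$$

Since $n\ge3r+1$, equation (6) shows that $(x_i,x_A,x_B,y_A)$ is a submersion. The last equation is thus an identity in these variables. Setting $x_B=x_B^0$ on its right side gives (9).

Now let $i\in A\cup B$. Since $n\ge5r$, there are disjoint $r$-sets $C,C',C''$ outside $A\cup B$. By the case just proved, $y_C$ is a function of $(x_C,z)$. So (7) expresses $\nabla_if$ as a function of $(x_i,x_C,z)$. In the same way, it is a function of $(x_i,x_{C'},z)$. By (8) for $C''$, the map $(x_i,x_C,x_{C'},z)$ is a submersion. Hence the first expression does not depend on $x_C$, which proves (9).

**Step 3: integration.** Let $\partial_1g_i$ be the derivative of $g_i$ in its first argument. We show that it is symmetric.

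Choose disjoint $r$-sets $C,C'$ outside $A\cup\{i\}$, and let $v,v'\in\mathbb R^d$. By (8), there are $V,V'\in\ker dz$, supported on $\{i\}\cup C$ and $\{i\}\cup C'$ respectively, with $V_i=v$ and $V'_i=v'$. By (9), block $j$ of $HV$ is $(\partial_1g_j)V_j$. The two supports meet only in $i$, so

$$
V'^\top HV=v'^\top(\partial_1g_i)\,v .
$$

Exchanging $V$ and $V'$ and using $H=H^\top$ proves the symmetry. It holds on an open set of pairs $(x_i,z)$, because $(x_i,z)$ is a submersion by (8).

The Poincaré lemma, with $z$ as a parameter, gives analytic functions $\phi_i(x_i,z)$ with $\nabla_{x_i}\phi_i=g_i$. By (9), the differential of $f(x)-\sum_i\phi_i(x_i,z(x))$ is $-\sum_i\nabla_z\phi_i\cdot dz$. So this difference is a function of $z$, which we absorb into $\phi_1$.

Put $\Phi(x,z)=\sum_i\phi_i(x_i,z)$. Since $dz$ is surjective, we now have

$$
f(x)=\Phi(x,z(x)),\qquad\nabla_z\Phi(x,z(x))=0 .
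\tag{10}
$$

Differentiating the second equation gives $\Phi_{zz}\,Dz=-\Phi_{zx}$. By (9), $H_{A,B}=\Phi_{x_Az}\,\partial_Bz$, and this matrix has rank $r$. Hence $\Phi_{zx}$ has rank $r$, and $\Phi_{zz}$ is invertible.

**Step 4: the contraction.** Let $z^0=z(x^0)$ and $Q=\Phi_{zz}(x^0,z^0)^{-1}$. On $\mathbb R\times\mathbb R^r$, consider the map

$$
T_x(\zeta,z)=\big(\Phi(x,z),\ z-Q\nabla_z\Phi(x,z)\big)=\sum_{i=1}^n\Big(\phi_i(x_i,z),\ \frac zn-Q\nabla_z\phi_i(x_i,z)\Big).
$$

By (10), $(f(x),z(x))$ is a fixed point of $T_x$, and the derivative of $T_{x^0}$ vanishes at $(f(x^0),z^0)$. So there is a small closed ball around this point that $T_x$ contracts into its interior, for all $x$ near $x^0$.

The features $x_i^0$ are distinct, so they have disjoint neighborhoods. Define $\phi$ to be the $i$-th summand on the neighborhood of $x_i^0$. Then $T_x$ has the form (2), with width $r+1$.

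**The converse.** Put $g(x,z)=\sum_i\phi(x_i,z)$. The contraction property makes $I-\partial_zg$ invertible at the fixed point, so the fixed point depends smoothly on $x$. In Lemma A.1, the term $\nabla_x^2(\lambda\cdot g)$ has no entries between different neighbors. Hence $H_{A,B}=L_{A,B}$, which has rank at most $2\omega$. ∎

## C Proof of Theorem 5

**Lemma C.1.** *For even $n\ge4$, there is a list of $O(\sqrt n\log n)$ orderings of $[n]$ with the following property. The pairs of any perfect matching can be assigned to the orderings so that the pairs assigned to each ordering span disjoint intervals in it.*

**Proof.** Let $g$ be a power of two with $4g^2\le n/2$. Form a random ordering by placing each element independently and uniformly into one of $g$ slots, and then listing the slots in turn.

Fix a matching with $4g^2$ pairs. Call the ordering *good* for it if more than $g/2$ slots contain both ends of some pair. If the ordering is not good, there is a set of $\lceil g/2\rceil$ slots none of which contains a pair. For a fixed such set, each pair falls inside one of its slots with probability at least $1/(2g)$, independently of the other pairs. So the ordering fails to be good with probability at most

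$$
2^g\big(1-\tfrac1{2g}\big)^{4g^2}\le 2^ge^{-2g}\le e^{-1.3g}.
$$

Take $P=\lceil100g\ln n\rceil$ independent orderings. If fewer than $24g$ are good, then more than $0.76P$ are not. This has probability at most $2^Pe^{-0.988gP}\le n^{-29g^2}$. There are at most $n^{8g^2}$ matchings with $4g^2$ pairs. Hence some list $\mathcal P_g$ of $P$ orderings contains at least $24g$ good orderings for each of them.

Given a perfect matching, treat the values of $g$ in decreasing order. At the start of stage $g$, fewer than $16g^2$ pairs remain. While at least $4g^2$ remain, select $4g^2$ of them and an unused ordering in $\mathcal P_g$ that is good for them. Assign to it one pair from each of more than $g/2$ slots.

The stage ends within $24g$ steps, so an unused good ordering is always available. After the last stage at most three pairs remain, and we give each its own ordering. The total number of orderings is $3+\sum_g|\mathcal P_g|=O(\sqrt n\log n)$. ∎

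**Proof of Theorem 5.** Let $\kappa\ge0$ be a smooth function that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Define

$$
f(x)=\sum_{\tau\in\mathcal S_n}\ \prod_{a=1}^n\kappa(x_{\tau(a)}-a)\ \sum_{l=1}^{n/2}x_{\tau(2l-1)}\,x_{\tau(2l)} .
$$

This function is smooth and invariant. Near $(1,\dots,n)$ it equals $\sum_lx_{2l-1}x_{2l}$, whose Hessian between odd and even positions is the identity. Thus $r(f)=n/2$, and the converse in Proposition 4 gives the bound on the width.

Choose a smooth $\nu$ that equals $a$ on $[a-\frac14,a+\frac14]$ for each $a\in[n]$. The first scan computes the two numbers

$$
\chi=\prod_{i=1}^n\sum_{a=1}^n\kappa(x_i-a),\qquad N=\sum_{i=1}^n(n+1)^i\,\nu(x_i).
$$

If $\chi\ne0$, then $N$ is an integer that determines all the labels $\nu(x_i)\in[n]$. Let $N_\tau$ be its value when neighbor $\tau(a)$ has label $a$ for every $a$.

The remaining scans use the orderings of Lemma C.1. Their state consists of a register and an accumulator. For each $\tau$, assign the pairs $\{\tau(2l-1),\tau(2l)\}$ to orderings as in the lemma, and define polynomial cells $\psi^\tau_{j,t}$ as follows:

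- At the first end of a pair assigned to scan $j$, copy the feature into the register.
- At its second end, add the product of the feature and the register to the accumulator.
- At all other times, leave the state unchanged.

The intervals are disjoint, so the register is never overwritten too early. The actual cells are the smooth maps $\psi_{j,t}=\sum_\tau\kappa(N-N_\tau)\,\psi^\tau_{j,t}$. The readout is $\chi$ times the sum of the accumulators.

If $\chi=0$, both the output and $f$ vanish. If $\chi\ne0$ and the labels are not a permutation of $[n]$, then all later cells vanish, and so does $f$. Otherwise $N=N_\tau$ for exactly one $\tau$, and both the output and $f$ equal $\chi\sum_lx_{\tau(2l-1)}x_{\tau(2l)}$. ∎

## D Proof of Theorem 6

**Theorem D.1** (Lindemann–Weierstrass, see [22]). *If algebraic numbers $t_1,\dots,t_N$ are linearly independent over $\mathbb Q$, then $e^{t_1},\dots,e^{t_N}$ are algebraically independent over the algebraic numbers.*

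We also use the fact that square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [23].

**Proof of (a).** Put $b=\lfloor(s-1)/k\rfloor$, so that $b\ge s/(2k)$. Divide the neighbors into $u=\lfloor n/b\rfloor\ge k$ blocks of size $b$ and a remainder of size less than $b$.

Use one ordering for each choice of $k-1$ blocks. It lists the remainder, then the chosen blocks, then the other blocks, keeping every block contiguous. The number of orderings is $\binom u{k-1}\le(2kn/s)^{k-1}$.

Each scan stores the remainder and the chosen blocks. This takes fewer than $kb\le s-1$ coordinates, and one further coordinate serves as an accumulator. Call a $k$-set $S$ *visible* in the scan if at most one of its elements is not stored. Let $v(S)$ be the number of scans in which $S$ is visible. Then $v(S)\ge1$, because any $k-1$ neighbors are stored together in some scan.

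When the last element of a visible set $S$ is read, all its other elements are in the state. At this time, add $K(x_S)/v(S)$ to the accumulator. The accumulators then sum to $f_K$.

Permuting whole blocks does not change $v(S)$, so $v(S)$ is determined by the positions of $S$ in the current ordering. Hence all scans use the same sequence of cells. ∎

**Proof of (b).** Run the scans one after another, keeping the current state and the sum of the finished results. This is a chain of $pn$ steps with state size $2s$. Group the steps into $J=\lceil pn/s\rceil\le2pn/s$ modules $\Psi_1,\dots,\Psi_J$ of at most $s$ steps each, and include the readout in the last module. Each module has at most $3s$ scalar inputs and $2s$ outputs.

Fix an input $x^0$, and translate all variables so that their values at $x^0$ are zero. Write the Taylor polynomial of degree $k$ of $\Psi_l$ as $\Psi_l^{<k}+\Psi_l^{(k)}$, where the second part is homogeneous of degree $k$.

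The part $\Psi_l^{(k)}$ contributes to degree at most $k$ in the output in only one way: its arguments are replaced by their linear parts, and it passes through the linear parts of all later modules. So, modulo terms of degree above $k$, the output is

$$
\big(\text{output of the chain }\Psi_1^{<k},\dots,\Psi_J^{<k}\big)+\sum_{l=1}^J\big(\lambda_l\cdot\Psi_l^{(k)}\big)(L_lx).
$$

Here $L_lx$ is the linear part of the input of module $l$, and $\lambda_l$ is the derivative of the final output with respect to the output of that module. Since $k\ge2$, the entries of $L_l$ are integer polynomials in the coefficients of the maps $\Psi_{l'}^{<k}$.

Hence all derivatives of order $k$ of the output at $x^0$ lie in the field generated over $\mathbb Q$ by the coefficients of the maps $\Psi_l^{<k}$ and of the scalar polynomials $\lambda_l\cdot\Psi_l^{(k)}$. Each module contributes at most

$$
2s\sum_{j=1}^{k-1}(3s)^j+(3s)^k\le2(3s)^k
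$$

generators. The transcendence degree of this field is therefore at most $4\cdot3^kpns^{k-1}$.

Now choose $x^0$ in the given open set with $x_i^0=\theta_i\sqrt{q_i}$, where the $\theta_i$ are positive rationals and the $q_i$ are distinct primes. For $k$-sets $S$, the numbers $t_S=\prod_{i\in S}x_i^0$ are algebraic and linearly independent over $\mathbb Q$.

The mixed derivative of $f_K$ in the variables of $S$ equals $Q(t_S)e^{t_S}$ at $x^0$, where

$$
Q(t)=e^{-t}\,t^{-1}\Big(t\frac{d}{dt}\Big)^ke^t
$$

is a nonzero polynomial with nonnegative integer coefficients. By Theorem D.1, these $\binom nk$ derivatives are algebraically independent. Thus

$$
(n/k)^k\le\binom nk\le4\cdot3^k\,p\,n\,s^{k-1},
$$

which is the stated bound. ∎

## E Proofs of Corollaries 7 and 8

**Proof of Corollary 7.** The Hessian entry between neighbors $i\ne j$ is $K_{xy}(x_i,x_j)$. Suppose the matrices $[K_{xy}(a_i,b_j)]$ had bounded rank over all choices of points. Bordering a largest nonsingular one would express $K_{xy}$ as a finite sum of products of continuous functions. Integrating in both variables would do the same for $K$, contrary to the hypothesis. Hence $r(f)=\lfloor n/2\rfloor$.

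For $K=(1+xy)^n$, we have $K_{xy}=\sum_{l=1}^n\binom nl l^2(xy)^{l-1}$. This kernel has rank $n$, so the same conclusion holds.

In both cases Theorem 1(a) gives $\lfloor n/2\rfloor<3m$. By (3), $ps=\Omega(\sqrt n/\log n)$. ∎

**Proof of Corollary 8.** Suppose the first supremum is less than $1/(4m)$. Take $w$ from Lemma 2, and choose $\tau\in\mathcal S_m$ with $|w(\tau)|$ maximal. Set $x_i=x_{m+\tau(i)}=iD$ for $i\in[m]$, and set the other features to zero.

We have $\partial_i\partial_jf=(1-2u^2)e^{-u^2}$ with $u=x_i-x_j$. So for large $D$, the matrix $X_{ij}=\partial_i\partial_{m+j}F(x)$ is entrywise within $1/(4m)$ of the permutation matrix of $\tau$.

Divide the identity $\sum_\sigma w(\sigma)\prod_iX_{i\sigma(i)}=0$ by its term for $\sigma=\tau$. A permutation that differs from $\tau$ in exactly $j$ places contributes at most $(3m)^{-j}$ in absolute value, and there are at most $m^j$ such permutations. Therefore $1\le\sum_{j\ge2}3^{-j}$, a contradiction.

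For the second claim, put $\varepsilon=\sup|F-f|$. The mixed difference quotient with step $h$ is the average of $\partial_i\partial_j(F-f)$ over a square of side $h$. Hence

$$
|\partial_i\partial_j(F-f)|\le 4\varepsilon/h^2+Mh
$$

everywhere. Taking $h=1/(8mM)$ and using the first claim gives $\varepsilon\ge h^2/(32m)=1/(2048\,m^3M^2)$. ∎
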